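\documentclass[11pt,runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\items}{\mathcal{M}}
\newcommand{\MMS}{\mathit{MMS}}
\newcommand{\TPS}{\mathit{TPS}}

\begin{document}

\title{Fair Allocation with Selling and Debt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Feige and Gafni study fair allocation of indivisible goods that may be sold at market prices. We ask what can be guaranteed when the goods come with a debt, which must be repaid in full out of the sale proceeds. The maximin share (MMS) and the truncated proportional share (TPS) of each agent are computed with the debt taken into account. We prove the following for $n$ agents whose utilities are additive over goods and money. For every $n\ge 2$, no ratio above $\frac23$ of the MMS can be guaranteed, whereas without debt two agents can always get their full MMS. For two and for three agents, $\frac23$-MMS allocations always exist, so these cases are settled. For every $n$ there are $\frac{10n}{17n-2}$-MMS allocations, so the optimal ratio lies between $0.588$ and $\frac23$ for all $n\ge2$. For the TPS, the optimal ratio is $\frac{n}{2n-1}$, the same as without debt. One algorithm achieves all these guarantees together, and it can be run in polynomial time at the loss of a factor $1-\epsilon$.
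\end{abstract}

\section{Introduction and Preliminaries}

Inheritances, divorces and liquidations are standard motivations for fair allocation of indivisible goods. Feige and Gafni~\cite{FG} observed that in such situations goods can also be sold, and developed a theory of fair shares in which selling is optional. Often, however, some selling is unavoidable. An estate may owe taxes, and a couple may have a loan to close. The creditor must be paid, but does not care which goods are sold. Consider two heirs, one who cares about the paintings and one who cares about the books, and a debt that either collection would cover. Each heir regards the debt as harmless, since she would pay it with goods that she does not want. Hence her maximin share is almost the same as if there were no debt, and yet the two heirs cannot both have their way. How much of her share can each agent still be promised?

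A debt differs from the claim of an additional agent in one important respect. An agent can be asked to settle for a fraction of her share, whereas the creditor cannot. We show that this lowers the achievable fraction of the maximin share to at most $\frac23$, for every number of agents from two upward. We also show that most of this fraction can be recovered, and all of it for up to three agents.

\subsection{Our Fairness Notions}

There are $n$ agents and a set $\items$ of $m$ indivisible goods. Agent $i$ has a non-negative additive valuation $v_i$. Each good $g$ has a market price $p(g)\ge0$, and we write $p(A)=\sum_{g\in A}p(g)$. The new ingredient is a \emph{debt} $D$, with $0\le D\le p(\items)$. The model of~\cite{FG} is the case $D=0$.

A \emph{bundle} $X=(A,P)$ consists of a set $A\subseteq\items$ and an amount of money $P\ge0$. Its utility to agent $i$ and its price are
\[
u_i(X)=v_i(A)+P,\qquad p(X)=p(A)+P.
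\]
The requirement $P\ge 0$ means that, as in~\cite{FG}, agents bring no money of their own.

An \emph{allocation} gives each agent $i$ a bundle $X_i=(A_i,P_i)$, where the sets $A_i$ are disjoint. The set $\mathcal S$ of all other goods is sold, and the proceeds must cover both the debt and the payments, that is, $D+\sum_iP_i\le p(\mathcal S)$. Any money that is left can be handed out arbitrarily. We shall use this condition in the equivalent form
\begin{equation}\label{eq:budget}
\sum_{i=1}^n p(X_i)\le B,\qquad\text{where } B=p(\items)-D.
\end{equation}
We call $B$ the \emph{budget}.

\begin{definition}
The \emph{maximin share} of agent $i$ is
\[
\MMS_i=\max_{(X_1,\dots,X_n)}\ \min_{k}\ u_i(X_k),
\]
where the maximum is over all allocations. A maximizer is an \emph{MMS partition} of agent $i$.
\end{definition}

Thus, in computing her share, an agent must repay the whole debt, but she chooses what to sell.

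\begin{definition}\label{def:tps}
The \emph{truncated proportional share} $\TPS_i$ is the largest $t\ge0$ for which some bundle $(A,P)$ of price at most $B$ satisfies
\[
P+\sum_{g\in A}\min\{v_i(g),t\}\ \ge\ nt.
\]
\end{definition}

When $D=0$, the maximum of the left-hand side is $\sum_{g}\max\{p(g),\min\{v_i(g),t\}\}$, and we recover the TPS of~\cite{FG}, which extends that of~\cite{BEF}. For every $D$ we have $\MMS_i\le\TPS_i$. Indeed, take $t=\MMS_i$ and let $(A,P)$ be the union of the parts of an MMS partition. Every part contributes at least $t$ to the left-hand side.

An allocation is \emph{$\rho$-MMS} if $u_i(X_i)\ge\rho\cdot\MMS_i$ for all $i$, and $\rho$-TPS is defined in the same way.

\subsection{Our Results}

All results concern additive valuations in the model above. The positive results hold for every debt $0\le D\le p(\items)$. We begin with the negative result.

\begin{theorem}\label{thm:gap}
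For every $n\ge2$ and $\epsilon>0$, there is an instance with $n$ agents and a debt that has no $(\frac23+\epsilon)$-MMS allocation.
\end{theorem}

Without debt, two agents can get their full MMS and three agents can get $\frac34$ of it~\cite{FG}. With neither debt nor selling, $\frac79$ is achievable for all $n$~\cite{HZ}, and the achievable ratio tends to~$1$ as $n$ grows~\cite{LLTWZ}. By Theorem~\ref{thm:gap}, none of these guarantees survives a debt.

In our instance the debt is an arbitrarily small fraction of every agent's MMS, but it is half of the market value of the goods. A gap remains even if the debt is small in both senses. For two agents, the following bound is $\frac67$.

\begin{proposition}\label{prop:small}
For every $n\ge2$ and $\epsilon,\delta>0$, there is an instance with $n$ agents and $D\le\delta\cdot p(\items)$ that has no $(\frac{3n}{3n+1}+\epsilon)$-MMS allocation.
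\end{proposition}

For the TPS, a debt does not change the optimal ratio.

\begin{theorem}\label{thm:tps}
Every instance with debt has an $\frac{n}{2n-1}$-TPS allocation.
\end{theorem}

The ratio is best possible already without selling~\cite{BEF}, as shown by $2n-1$ goods of value~$1$ and price~$0$. The case $D=0$ of Theorem~\ref{thm:tps} is proved in~\cite{FG}. For $n=2$, Theorem~\ref{thm:tps} gives $\frac23$-MMS, which matches Theorem~\ref{thm:gap}. We match it for three agents as well.

\begin{theorem}\label{thm:three}
Every instance with debt and $n\le3$ agents has a $\frac23$-MMS allocation.
\end{theorem}

As $n$ grows, the MMS ratio implied by Theorem~\ref{thm:tps} falls to $\frac12$. Our main positive result stays above $\frac{10}{17}>0.588$.

\begin{theorem}\label{thm:general}
Every instance with debt has a $\frac{10n}{17n-2}$-MMS allocation. Moreover, this allocation can be chosen to give $\frac23\MMS_i$ to every agent $i$ who has at most two goods $g$ with $\frac12\MMS_i<v_i(g)<\frac23\MMS_i$.
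\end{theorem}

In the instance that proves Theorem~\ref{thm:gap}, no agent has any good in this range. So the ratio in the second part of Theorem~\ref{thm:general} is optimal for every $n\ge2$. For unrestricted additive valuations and $n\ge4$, we do not determine the optimal ratio.

All positive results come from one algorithm, which repeatedly hands out the \emph{cheapest} bundle that some remaining agent accepts. The difficulty in analyzing it is that such a bundle can hurt a waiting agent twice. It takes goods that she wants, and it spends the budget on goods that she would have sold. The analysis has three steps.
\begin{enumerate}
\item Since the bundle is cheapest, the waiting agent can absorb both losses by giving up a single acceptable bundle of her own.
\item The bundles that she gives up may be wasteful. An exchange argument rearranges them into bundles that have no good to spare.
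\item A weight function, in the style of bin packing, shows that $n-1$ such bundles cannot exhaust her MMS partition.
\end{enumerate}

With a debt, computing either share contains the knapsack problem already for $n=1$. Nevertheless, our guarantees can be approached efficiently, with the debt still repaid in full.

\begin{proposition}\label{prop:fptas}
A single allocation satisfies all the applicable guarantees of Theorems~\ref{thm:tps}--\ref{thm:general}. For rational input and every $\epsilon>0$, an allocation that satisfies them up to a factor $1-\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.
\end{proposition}

\section{Related Work}

Table~\ref{tab:results} compares our bounds with those of Feige and Gafni~\cite{FG}, the work closest to ours. When $D=0$ their MMS guarantees are stronger than ours, and they combine some of their share guarantees with an envy notion, SEFX, which we do not study. Their proofs use the fact that keeping a good is always allowed. For example, in their two-agent protocol an agent may cancel a sale planned by the other agent, and needs to replace only the money promised to that agent.

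\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}
\toprule
& MMS, $n=2$ & MMS, $n=3$ & MMS, $n\ge4$ & TPS\\
\midrule
Selling, no debt~\cite{FG} & $1$ & $[\frac34,\frac{11}{12}]$ & $\ge\frac23$ & $\frac{n}{2n-1}$\\
Selling and debt & $\frac23$ & $\frac23$ & $[\frac{10n}{17n-2},\frac23]$ & $\frac{n}{2n-1}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Bounds on the best ratio that can always be guaranteed. The second row follows from Theorems~\ref{thm:gap}--\ref{thm:general}, except that the upper bound for the TPS is inherited from~\cite{BEF}.}
\label{tab:results}
\end{table}

The MMS is due to Budish~\cite{Budish}. Without selling, Kurokawa, Procaccia and Wang~\cite{KPW} showed that it cannot always be given in full, and that $\frac23$ of it can. The positive results of~\cite{HZ,LLTWZ} were mentioned above. On the negative side, Ezra and Garbuz~\cite{EG} prove a bound of $\frac{20}{21}$ for four agents and of $1-\Omega(1/\log^2n)$ for large $n$. Selling goods in order to remove envy or inequality is studied in~\cite{KKP,BSBT}, and converting goods into divisible ones in order to remove envy is studied in~\cite{LLB}.

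By~\eqref{eq:budget}, a debt is a knapsack constraint on the union of all bundles. Gourv\`es and Monnot~\cite{GM} place a matroid constraint on this union, and obtain $\frac12$-MMS for any number of agents. A knapsack constraint does not have the matroid exchange property. Rohwedder, Rouhani and Wennmann~\cite{RRW} study the Santa Claus problem with one budget on the total assignment cost. Their goal is to approximate the best minimum utility, and not to guarantee individual shares.

In another line of work, each bundle is constrained separately, for instance by a personal budget or by a hereditary set system~\cite{LV,Hummel}. For hereditary set systems, Hummel~\cite{Hummel} proves that $\frac{n}{2n-1}$-MMS is achievable and that more than $\frac23$ is not. His negative example, like ours, sets one agent against $n-1$ identical agents, all with MMS equal to~$3$. It relies on restricting which goods may be enjoyed together, whereas our valuations are additive.

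Some of our tools are borrowed. Handing out minimal acceptable bundles is standard in this area, and Li and Vetta~\cite{LV} hand them out in order of cardinality. We order them by price. Splitting items into few minimal covers is the subject of lazy bin covering~\cite{LYX}. Piecewise linear weight functions go back to the analysis of First Fit~\cite{JDUGG}, where the constant $\frac{17}{10}$ also appears. In Proposition~\ref{prop:fptas} we use the known device of lowering the threshold of an agent who is left unserved, as in~\cite{BK}.

\section{Overview of Proofs}

This section contains the proofs of all four theorems, apart from two calculations that are given in Appendix~\ref{app:weights}. The computational part of Proposition~\ref{prop:fptas} is proved in Appendix~\ref{app:fptas}.

\subsection{\texorpdfstring{$\frac23$}{2/3}-MMS Gap for Every \texorpdfstring{$n\ge2$}{n}}

\begin{proof}[of Theorem~\ref{thm:gap}]
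The goods are listed in Table~\ref{tab:gap}. Prices are measured in units of a small $\eta>0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccccc}
\toprule
& $x,y$ & $a$ & $c_1,\dots,c_{n-1}$ & $b_1,b_2$ & $d_1,\dots,d_{n-2}$\\
\midrule
Agents $1,\dots,n-1$ & $1$ & $1$ & $3$ & $0$ & $0$\\
Agent $n$ & $1$ & $0$ & $0$ & $2$ & $3$\\
\midrule
Price (units of $\eta$) & $0$ & $n$ & $2n$ & $n+1$ & $2n+1$\\
\bottomrule
\end{tabular}
\medskip
\caption{The value and price of each good in the proof of Theorem~\ref{thm:gap}.}
\label{tab:gap}
\end{table}

The goods valued by the first $n-1$ agents cost $n+2n(n-1)=2n^2-n$ units in total. The goods valued by agent $n$ cost $2(n+1)+(n-2)(2n+1)=2n^2-n$ units as well. Set $D=(2n^2-n)\eta$, so that $B=D$, and choose $\eta$ so that $B<\min\{1,3\epsilon\}$.

Each of the first $n-1$ agents can afford the partition $\{x,y,a\},\{c_1\},\dots,\{c_{n-1}\}$. Agent $n$ can afford $\{x,b_1\},\{y,b_2\},\{d_1\},\dots,\{d_{n-2}\}$. So every MMS is at least~$3$. It is exactly~$3$, because an agent who keeps all the goods that she values has total utility $3n$, and otherwise she has at most $3n-1+B$. In particular, no agent values any good strictly between $\frac12$ and $\frac23$ of her MMS.

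Suppose that every agent receives goods worth at least~$3$ to her. Then each of the first $n-1$ agents holds either some $c_k$ or all of $x,y,a$. There are two cases.
\begin{enumerate}
\item Each of them holds some $c_k$. This costs at least $2n(n-1)$ units. Agent $n$ is not satisfied by $x$ and $y$ alone, so she holds some $b_k$ or $d_k$, which costs at least $n+1$ units.
\item One of them holds $x,y,a$, and each of the other $n-2$ holds some $c_k$. This costs at least $n+2n(n-2)$ units. Agent $n$ then needs some $d_k$ or both $b_1$ and $b_2$, which costs at least $2n+1$ units.
\end{enumerate}
In both cases the total is at least $2n^2-n+1$ units, contradicting~\eqref{eq:budget}. Hence some agent receives goods worth at most~$2$, and her utility is at most $2+B<3(\frac23+\epsilon)$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:small}]
Add $n$ new goods to the instance above, each of value $3n-2$ to every agent and of price $L\eta$, and leave $D=(2n^2-n)\eta$. Choose $L$ so that $D\le\delta\cdot p(\items)$, and then choose $\eta$ so that $p(\items)<\epsilon$. Adding one new good to each part of the partitions above shows that every MMS is at least $3n+1$.

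Consider any allocation. An agent who receives no new good has goods worth at most $3n$. If there is no such agent, then every agent receives exactly one new good, and only the old budget is left for the old goods. By the previous proof, some agent then has goods worth at most $(3n-2)+2=3n$. Either way, some agent has utility below $3n+\epsilon$.
\qed
\end{proof}

\subsection{The Cheapest-First Algorithm}

Each agent $i$ has a threshold $\tau_i\ge0$, and a bundle $X$ is \emph{acceptable} to her if $u_i(X)\ge\tau_i$. An agent is \emph{active} until she receives a bundle, and a good is \emph{available} until it is handed out. A \emph{candidate} is a bundle that consists of available goods and any amount of money, and that is acceptable to some active agent.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An instance with budget $B$, and thresholds $\tau_1,\dots,\tau_n$}
\KwOut{An allocation in which every agent has an acceptable bundle, or failure}
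$B'\leftarrow B$\;
\While{some agent is active}{
Let $X$ be a candidate of minimum price, and among these, one with fewest goods.\;
\lIf{$p(X)>B'$}{fail}
Give $X$ to an active agent who accepts it, and set $B'\leftarrow B'-p(X)$.\;
}
Sell all goods that are still available.\;
\caption{CHEAPEST-FIRST}
\label{alg:cheapest}
\end{algorithm}

A candidate of minimum price exists, since for an agent $i$ and a set $A$ it is enough to consider the amount of money $\max\{\tau_i-v_i(A),0\}$. If the algorithm does not fail, then its output satisfies~\eqref{eq:budget}. Note that no good is sold before the last step, so we never need to decide which sale funds which payment.

Fix an agent $j$, and write $v,u,\tau$ for $v_j,u_j,\tau_j$. From here on, acceptability refers to this agent. If a bundle $Y$ consists of some of the goods and some of the money of a bundle $Q$, then $Q-Y$ denotes the rest of $Q$. We write $Q+z$ and $Q-z$ for adding and removing a good $z$.

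\begin{definition}\label{def:split}
A bundle is \emph{thin} if its utility is at most $\tau$, or if it contains no money and the removal of any one of its goods leaves an unacceptable bundle. A \emph{$k$-split} of a bundle $Q$ is a partition of its goods and money into at most $k$ thin bundles and one unacceptable bundle, called the \emph{remainder}.
\end{definition}

The next lemma is the heart of the analysis. Its conclusion does not involve the other agents, and the notion of a split does not involve prices.

\begin{lemma}\label{lem:split}
If Algorithm~\ref{alg:cheapest} fails while agent $j$ is active, then every bundle of price at most $B$ has an $(n-1)$-split.
\end{lemma}

\begin{proof}
Consider a round of the failing run that begins with $r$ active agents and remaining budget $B'$. Agent $j$ is one of them. We show by induction on $r$ that every bundle $Q$ whose goods are available and whose price is at most $B'$ has an $(r-1)$-split.

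If $Q$ is unacceptable, it serves as the remainder and we are done. Otherwise $Q$ is a candidate, so the bundle $X$ chosen in this round satisfies $p(X)\le p(Q)\le B'$. Hence $X$ is handed out, and not to $j$. In particular $r\ge2$, which settles the base case.

Let $T$ be the set of goods that lie in both $X$ and $Q$, and let $P$ be the money in $Q$. We define an acceptable bundle $Y$ that contains $T$ and is contained in $Q$.
\begin{enumerate}
\item If $v(T)\ge\tau$, let $Y=(T,0)$. This bundle is thin. Otherwise, removing one of its goods would give a candidate of price at most $p(X)$ with fewer goods than $X$.
\item If $v(T)<\tau\le v(T)+P$, let $Y=(T,\tau-v(T))$. This bundle is thin, as its utility is $\tau$.
\item If $v(T)+P<\tau$, start from $(T,P)$ and add the other goods of $Q$, from the least valuable to the most valuable, until the bundle becomes acceptable. Let $Y$ be the result, and let $z$ be the last good added.
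\end{enumerate}
Since $Y$ is a candidate, $p(X)\le p(Y)$, and therefore $p(Q-Y)\le B'-p(X)$. Since $Y$ contains $T$, the goods of $Q-Y$ are available in the next round. By induction, $Q-Y$ has an $(r-2)$-split. Let $R$ be its remainder.

In cases 1 and 2, adding $Y$ to this split gives an $(r-1)$-split of $Q$.

In case 3 the bundle $Y$ need not be thin, so we move $z$ from $Y$ to $R$. The bundle $Q-Y$ has no money, and each of its goods is worth at least $v(z)$. The same is then true of $R$. Removing any one good from $R+z$ thus leaves utility at most $u(R)<\tau$, so $R+z$ is thin. The bundle $Y-z$ is unacceptable by the choice of $z$. Hence the thin bundles in the split of $Q-Y$, together with $R+z$, and with $Y-z$ as the new remainder, form an $(r-1)$-split of $Q$.
\qed
\end{proof}

To prove a guarantee of $\tau$ for agent $j$, it now suffices to exhibit one bundle of price at most $B$ that has no $(n-1)$-split. This condition concerns agent $j$ alone. We may therefore give every agent the largest of the thresholds that we justify for her below, which proves the first sentence of Proposition~\ref{prop:fptas}.

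If $\tau=0$ then no bundle is unacceptable and no split exists, so we assume $\tau>0$. We are also free to choose the unit in which values and money are measured.

\begin{lemma}\label{lem:thin}
A thin bundle of utility above $\frac32\tau$ has no money, and is either a single good or a pair of goods each worth less than $\tau$. In particular, a thin bundle that is not a single good has utility below $2\tau$.
\end{lemma}

\begin{proof}
A thin bundle of utility above $\tau$ has no money. If it has two goods, then each of them alone is unacceptable. If it has three or more, let $s$ be the least value among them. The other goods are worth less than $\tau$ together, so $s<\tau/2$, and the utility is below $\frac32\tau$.
\qed
\end{proof}

\subsection{\texorpdfstring{$\frac{n}{2n-1}$}{n/(2n-1)}-TPS for General \texorpdfstring{$n$}{n}}

\begin{proof}[of Theorem~\ref{thm:tps}]
Let $t=\TPS_j$ and $\tau=\frac{n}{2n-1}t$, and note that $t<2\tau$. Give each good $g$ the weight $\min\{v(g),t\}$, and count money at face value. By Definition~\ref{def:tps}, some bundle $Q$ of price at most $B$ has weight at least $nt$.

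A single good has weight at most $t$. Together with Lemma~\ref{lem:thin}, this shows that every thin bundle has weight below $2\tau$. So a bundle that has an $(n-1)$-split has weight below $2\tau(n-1)+\tau=nt$. Hence $Q$ has no such split.
\qed
\end{proof}

\subsection{\texorpdfstring{$\frac23$}{2/3}-MMS for \texorpdfstring{$n\le3$}{at Most 3} Agents}

\begin{proof}[of Theorem~\ref{thm:three}]
For $n\le2$, use Theorem~\ref{thm:tps} and $\MMS_j\le\TPS_j$. Let $n=3$, and choose units so that $\MMS_j=6$ and $\tau=4$. Let $Q$ be the union of the three parts of an MMS partition, and suppose that $Q$ has a $2$-split.

Lower the values of goods and discard money until each part of the MMS partition has utility exactly~$6$. Remove the same total amount of money from the bundles of the split. Thin bundles stay thin and the remainder stays unacceptable, so we still have a $2$-split. Now $u(Q)=18$, and no good is worth more than~$6$.

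By Lemma~\ref{lem:thin}, each thin bundle has utility below~$8$, and one of utility above~$6$ is a pair of goods each worth less than~$4$. If the split has at most one such pair, then its thin bundles are worth less than~$14$ together. If it has two, then two of these four goods lie in the same part of the MMS partition, so the four goods are worth at most $6+4+4=14$. The remainder is worth less than~$4$. Thus $u(Q)<18$, a contradiction.
\qed
\end{proof}

\subsection{\texorpdfstring{$\frac{10n}{17n-2}$}{10n/(17n-2)}-MMS for General \texorpdfstring{$n$}{n}}

A thin bundle may be worth almost $2\tau$, so counting value alone cannot give a ratio bounded away from $\frac12$. However, such a bundle consists of two goods worth almost $\tau$ each, and a part of the MMS partition that has just one of these goods must contain a good deal else. To exploit this, we use weights that favor small goods. Choose units so that $\tau=10$, and give a good of value $x$ the weight
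\begin{equation}\label{eq:weight}
w(x)=\begin{cases}
3x & 0\le x\le2,\\
2x+2 & 2\le x\le5,\\
3x-3 & 5\le x\le7,\\
18 & 7\le x<10,\\
36 & x\ge10.
\end{cases}
\end{equation}
The weight of a bundle $X=(A,P)$ is $w(X)=3P+\sum_{g\in A}w(v(g))$. The next two lemmas are proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:upper}
An unacceptable bundle has weight below $30$, and a thin bundle has weight at most~$36$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For $0\le\beta\le2$, a bundle of utility at least $17-\beta$ has weight at least $36-3\beta$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:general}]
Let $Q$ be the union of the parts of an MMS partition of agent $j$, so that $p(Q)\le B$.

For the first part, let $\tau=\frac{10n}{17n-2}\MMS_j$. With $\tau=10$ we have $\MMS_j=17-\frac2n$. Applying Lemma~\ref{lem:lower} to each of the $n$ parts gives $w(Q)\ge36n-6$. By Lemma~\ref{lem:upper}, a bundle that has an $(n-1)$-split has weight below $36(n-1)+30=36n-6$. Hence $Q$ has no such split.

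For the second part, choose units so that $\MMS_j=6$ and $\tau=4$, and assume that at most two goods have value strictly between $3$ and $4$. We use different weights. A good of value $x<4$ has weight $\min\{x,3\}$, a good of value at least $4$ has weight~$6$, and money counts at face value.

A part of the MMS partition that contains a good of value at least $4$ has weight at least~$6$. In the other parts, weight differs from utility only on the at most two exceptional goods, and by less than $1$ on each. So $Q$ has weight at least $6n-2$.

If a thin bundle contains a good of value at least~$4$, then it contains nothing else of positive value, and its weight is~$6$. By Lemma~\ref{lem:thin}, any other thin bundle has utility at most $6$ or is a pair of goods, and in both cases its weight is at most~$6$. An unacceptable bundle has weight below~$4$. So a bundle that has an $(n-1)$-split has weight below $6n-2$, and again $Q$ has no such split.
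\qed
\end{proof}

\section{Discussion}

\subsection{The Remaining Gap}

We conjecture that $\frac23$-MMS allocations exist for every $n$ and every debt. This would extend the $\frac23$ guarantee of~\cite{FG} to a setting in which it is optimal. The following example shows that Algorithm~\ref{alg:cheapest} can fail already at thresholds $\frac35\MMS_i$, so our analysis of it leaves little room.

\begin{example}
There are $42$ identical agents and no debt. There are $42$ goods of each of the values $599$, $299$, $99$ and $3$, with prices $100\eta$, $10\eta$, $\eta$ and $1000\eta$ respectively, where $\eta>0$ is such that $p(\items)<1$. Every MMS equals $1000$. Run the algorithm with thresholds $600$. Values are integers, so the available money never helps. The algorithm hands out $6$ bundles of seven goods of value $99$, then $14$ bundles of three goods of value $299$, and then $21$ bundles of two goods of value $599$. The last agent is left with goods worth $126$.
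\end{example}

Two further questions are open. One is the optimal MMS ratio as a function of $D/p(\items)$. For two agents, this ratio is $1$ at zero~\cite{FG}, and Proposition~\ref{prop:small} shows that it is discontinuous there. The other is whether Theorem~\ref{thm:tps} can be combined with SEFX, as it can when $D=0$.

\subsection{Buying Instead of Selling}

Our proofs use the debt only through~\eqref{eq:budget}. They therefore apply equally to agents who start with no goods and a common fund $B$, from which they buy goods at given prices, with one unit of each good on offer. A research group that spends a grant on equipment for its members is an example. The second row of Table~\ref{tab:results} holds for this problem as it stands.

\appendix

\section{Missing Proofs for the \texorpdfstring{$\frac{10n}{17n-2}$}{10n/(17n-2)}-MMS Approximation}
\label{app:weights}

Throughout this appendix $\tau=10$, and $w$ is the function in~\eqref{eq:weight}.

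\begin{proof}[of Lemma~\ref{lem:upper}]
For $x<10$ we have $w(x)\le3x$. So an unacceptable bundle has weight below~$30$.

Let $X$ be thin. If it contains a good of value at least $10$, then it contains nothing else of positive value, and $w(X)=36$. So assume that all its goods are worth less than $10$. If $u(X)\le10$, then $w(X)\le30$. Otherwise $X$ has no money. It consists of a least valuable good, of value $s$, and $k\ge1$ further goods whose total value is below $10$.

If $s\le2$, then $w(X)<30+6$. If $k=1$, then $w(X)\le18+18$. It remains to consider $s>2$ and $k\ge2$. Since $ks<10$, we have $k\in\{2,3,4\}$.

Let $y$ be the value of a most valuable good among the $k$ further goods. Every other good of $X$ has a value $x$ between $2$ and $5$, and hence weight $2x+2$. Also, $w(y)\le2y+2+\max\{y-5,0\}$. Summing over the $k+1$ goods and using $u(X)<10+s$ gives
\[
w(X)<22+2k+\bigl(2s+\max\{y-5,0\}\bigr).
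\]
The term in parentheses is at most $20/k$. For $y\le5$ this follows from $s<10/k$. For $y>5$, the inequality $y<10-(k-1)s$ bounds the term by $5+(3-k)s$. This is at most $10$ when $k=2$, and at most $5$ when $k\in\{3,4\}$.

Finally, $22+2k+20/k$ equals $36$, $34\frac23$ and $35$ for $k=2,3,4$, respectively.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:lower}]
First consider a bundle $Z$ in which all goods are worth at most $7$, and let $e(Z)=w(Z)-2u(Z)$. The quantity $e$ is additive. Money contributes its amount, a good of value $x\le2$ contributes $x$, and a good of value $2<x\le7$ contributes $\max\{2,x-3\}$. So every good or sum of money of value $x$ contributes at least $\min\{x,2\}$, and hence
\begin{equation}\label{eq:e1}
e(Z)\ge\min\{u(Z),2\}.
\end{equation}
We claim that also
\begin{equation}\label{eq:e2}
e(Z)\ge\min\{u(Z)-3,\,4\}.
\end{equation}
If no good of $Z$ is worth more than $2$, then $e(Z)=u(Z)$. Otherwise take a good of value $x>2$, and apply~\eqref{eq:e1} to the rest of $Z$. This gives $e(Z)\ge\max\{2,x-3\}+\min\{u(Z)-x,\,2\}$, which implies~\eqref{eq:e2}.

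Now let $u(X)\ge17-\beta$. If $X$ has a good of value at least $10$, or two goods of value above $7$, then $w(X)\ge36$. If $X$ has no good of value above $7$, then~\eqref{eq:e1} gives
\[
w(X)\ge2(17-\beta)+2\ge36-3\beta.
\]
In the remaining case, $X$ consists of one good of value strictly between $7$ and $10$, and a bundle $Z$ as above with $u(Z)\ge7-\beta$. Then~\eqref{eq:e2} gives
\[
w(X)\ge18+2(7-\beta)+(4-\beta)=36-3\beta,
\]
as required.
\qed
\end{proof}

\section{A Fully Polynomial-Time Approximation Scheme}
\label{app:fptas}

We prove the second sentence of Proposition~\ref{prop:fptas}. Let $\gamma_j$ be the largest guarantee that Theorems~\ref{thm:tps}--\ref{thm:general} give to agent $j$. Their proofs show that, at threshold $\gamma_j$, some bundle of price at most $B$ has no $(n-1)$-split. The algorithm below does not need to know $\gamma_j$. Let $\delta=1/\lceil2/\epsilon\rceil$.

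\paragraph{Agents with share zero.}
If $B>0$, then $\TPS_j\ge B/n$. If $B=0$, then only goods of price zero can be kept. In that case, if agent $j$ values at least $n$ of them positively, then $\TPS_j$ is at least her smallest positive value, and otherwise $\TPS_j=0$. Agents with $\TPS_j=0$ have $\gamma_j=0$. We fix their thresholds at $0$, and the algorithm never fails while one of them is active. For every other agent, $\frac12\TPS_j\le\gamma_j\le U_j$, where $U_j=v_j(\items)+B$. Hence $\log(U_j/\gamma_j)$ is polynomial in the input size.

\paragraph{One run.}
Given a threshold $\tau_j>0$, round each $v_j(g)$ down to a multiple of $\delta\tau_j/m$. Run Algorithm~\ref{alg:cheapest} with the rounded values, and with the true prices and budget.

The rounded value of a set, capped at $\tau_j$, takes one of $m/\delta+1$ values. For each of them, the standard knapsack dynamic program finds a set of available goods that attains it, if there is one, with least price, and subject to that with fewest goods. Completing each of these sets with money, for each active agent, yields a list that contains a valid choice of $X$. So a run takes time polynomial in the input size and $1/\delta$.

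Suppose that the run fails while $j$ is active. By Lemma~\ref{lem:split}, every bundle of price at most $B$ has an $(n-1)$-split with respect to the rounded values and the threshold $\tau_j$. Rounding lowers the utility of a bundle by at most $\delta\tau_j$. By Definition~\ref{def:split}, the same partition is then a split with respect to the true values and any threshold of at least $(1+\delta)\tau_j$. Since $\gamma_j$ cannot be such a threshold,
\begin{equation}\label{eq:fail}
\gamma_j<(1+\delta)\tau_j.
\end{equation}

\paragraph{Adjusting the thresholds.}
Start with $\tau_j=U_j$ for every agent of positive TPS. Whenever a run fails, pick an agent who is active at the failure, divide her threshold by $1+\delta$, and start a new run.

By~\eqref{eq:fail}, we have $\tau_j\ge\gamma_j/(1+\delta)^2$ at all times. So the threshold of agent $j$ is lowered at most $\log_{1+\delta}(U_j/\gamma_j)+2$ times. Thus the number of runs and the bit lengths of the thresholds are polynomial in the input size and $1/\epsilon$. The last run succeeds. Its output satisfies~\eqref{eq:budget} exactly, and gives every agent $j$ a utility of at least $\tau_j\ge(1-2\delta)\gamma_j\ge(1-\epsilon)\gamma_j$.
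\qed

\end{document}
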